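# How far the effective degree determines the expected number of local minima of Gaussian cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of global search by gradient descent and biased crossover has been expressed through the number of local minima, which was in turn estimated from one statistic, the effective degree. This work determines how accurate such an estimate can be for polynomials in $N$ binary variables with independent centred Gaussian coefficients of arbitrary variances. The governing quantity is the sum $S$ of squared correlations between the effects of single flips. We prove that the logarithm of the expected number of local minima exceeds its mean-field value, a known lower bound, by at most $3S/8$. When the local degrees are bounded, the excess is also at least a constant multiple of $S$. Hence, if all variables share one fixed local degree, the mean-field formula in the effective degree has the correct exponent if and only if $S=o(N)$. For such regular cost functions, we bound the exponent in terms of a cluster size and construct examples that attain the bound at every integer cluster size. We also identify the leading correction as a determinant when each flip effect is only weakly predictable from the others. This proves the Tanaka–Edwards expansion $0.1992+0.0656/z$ for high-dimensional periodic lattices of large odd side and coordination number $z$.

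**INTRODUCTION**

Local minima are the basic obstacle to minimising a cost function over a discrete state space. Each run of the gradient descent algorithm ends in one of them, so a search that visits every basin needs at least as many runs as there are local minima.

Isomura [1] adopted their number $N_{\rm LM}$ as the cost of gradient descent with random restarts, and argued that a biased crossover reduces this cost to its square root. To evaluate it, Lemma 3 of that work introduced an effective degree $\widehat K$ and derived, through a binomial approximation,

$$N_{\rm LM}\approx\Big(2-\big(1+2(\widehat K-1)/\pi\big)^{-1/2}\Big)^N. \tag{1}$$

This was tested on fully connected polynomials with Gaussian coefficients. It is natural to ask for the correct function of $\widehat K$, and for the precise condition under which it applies to other patterns of interaction.

For fully connected models, the exponent of the expected count is classical [2,3] and has been established rigorously [4,5]. For lattices and other graphs, formal expansions around this mean-field value are available [2,6]. For regular Gaussian NK landscapes, bounds are known to leading order in the interaction size [7], and clustering has been found to increase the count in a particular family of models [8]. The strongest general result comes from recent Gaussian correlation inequalities [9,10]. From these, Mulgund [11] obtained a variational lower bound on Gaussian orthant probabilities, strict for correlated variables (see also [12]). In our setting, it says that the mean-field value never overestimates the count. It does not say how large the error is.

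This work determines that error up to constant factors when the local degrees are bounded. We prove a converse to the variational bound and a matching quantitative strengthening of it. We then construct extremal examples, and compute the leading term of the error in the weakly correlated regime.

**RESULTS**

**Overview of Gaussian cost functions**

For $x\in\{-1,1\}^N$, we consider

$$L(x)=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}a_J\prod_{j\in J}x_j,\qquad a_J\sim\mathcal N[0,\sigma_J^2]\ \text{ independently}. \tag{2}$$

The variances are arbitrary, except that every variable must occur in a term of positive variance. We call $L$ a Gaussian cost function, and write $N_{\rm LM}$ for the *expected* number of its local minima. The main symbols are collected in **Table 1**.

Flipping $x_i$ changes the cost by $-2b_i$, where $b_i$ is the sum of the terms containing $x_i$. For every fixed $x$, the $b_i$ are jointly Gaussian with ${\rm Cov}[b_i,b_j]=\sum_{J\ni i,j}\sigma_J^2$. Their correlation matrix $R$ has entries in $[0,1]$ and may be singular. By symmetry,

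$$N_{\rm LM}=2^N\,{\rm Prob}[G_1>0,\dots,G_N>0],\qquad G\sim\mathcal N[0,R].$$

We define

$$\kappa_i=\sum_jR_{ij},\qquad \widehat K=\frac1N\sum_i\kappa_i,\qquad p_i=\sum_jR_{ij}^2,\qquad S=\sum_{i\ne j}R_{ij}^2=\sum_i(p_i-1).$$

We call $\kappa_i$ the local degree and $p_i\in[1,\kappa_i]$ the cluster size of variable $i$. The average $\widehat K$ is the effective degree of [1], with each $a_J^2$ replaced by its expectation.

A cost function is *regular* if $\kappa_i=\widehat K$ for all $i$. This holds whenever the variances are invariant under a transitive group of permutations. It also holds, with $\widehat K=K$, for terms of equal variance on a regular $K$-uniform hypergraph.

Some such assumption is needed before $\widehat K$ can predict the count. For example, take one product of $r$ variables and a linear term for each remaining variable. Then $\widehat K=1+r(r-1)/N$ and $N_{\rm LM}=2^{r-1}$. With $r$ of order $\sqrt N$, any limiting effective degree is compatible with a subexponential count.

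**Accuracy of the mean-field count**

Let $\Phi$ be the standard Gaussian distribution function, $m=\Phi'/\Phi$, and $m_0=m(0)=\sqrt{2/\pi}$. For $t>0$, put

$$\theta(t)=\min_{y\in\mathbb R}\Big\{\log\Phi(y)+\tfrac12(y-t)^2\Big\}.$$

The mean-field value of $\log N_{\rm LM}$ is

$$\Psi=N\log2+\max_{\lambda:\ R\lambda>0}\Big\{\sum_i\theta\big((R\lambda)_i\big)-\tfrac12\lambda^{\rm T}R\lambda\Big\}. \tag{3}$$

For $\kappa\ge1$, let $y_\kappa$ be the unique solution of $y=(\kappa-1)m(y)$, and define

$$\alpha(\kappa)=\log\big(2\Phi(y_\kappa)\big)-\tfrac12(\kappa-1)m(y_\kappa)^2,\qquad \chi(\kappa)=\kappa\,m(y_\kappa)^2.$$

Here, $\alpha$ is the exponent of the fully connected model [2,3]. The function $\theta$ and the inequality $\log N_{\rm LM}\ge\Psi$ are, in different notation, from [11]. The first lemma adapts the calculation there to nonnegative correlations.

***Lemma 1 (mean-field value).*** *The maximum in equation (3) is attained at a point with $m_0\le(R\lambda)_i\le\kappa_im_0$ for all $i$. For a regular cost function, $\Psi=N\alpha(\widehat K)$. For every $\kappa\ge1$,*

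$$\max_{t>0}\{\theta(t)-t^2/(2\kappa)\}=\alpha(\kappa)-\log2. \tag{4}$$

To measure the error of $\Psi$, we increase the variance of the Gaussian gradually from zero and follow a suitably centred average. For a positive semidefinite matrix or nonnegative number $M$, write $T(M)={\rm tr}[M(I+M)^{-1}]$.

***Lemma 2 (flow of the centred average).*** *Let $g:\mathbb R^n\to\mathbb R$ be smooth with $-\Lambda I\preceq\nabla^2g\preceq0$, and let $Z\sim\mathcal N[0,I]$. For $s>0$, define*

$$V(s,\zeta)=\log{\rm E}\,e^{g(\zeta+\sqrt sZ)},\qquad u(s,\xi)=\min_\zeta\Big\{V(s,\zeta)+\frac{|\zeta-\xi|^2}{2s}\Big\}.$$

*The minimiser is the unique solution of $\xi=\zeta+s\nabla V(s,\zeta)$. The function $u$ is smooth, $-\Lambda I\preceq\nabla^2u\preceq0$, $|u(s,\xi)-g(\xi)|\le n\Lambda s/2$, and*

$$\partial_su=-\frac1{2s}\,T(-s\nabla^2u). \tag{5}$$

Equation (5) is a finite-dimensional form of Wetterich's flow equation [13]. Its right-hand side involves only the Hessian. Comparing the exact count with the mean-field count therefore reduces to inequalities for $T$.

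***Lemma 3 (trace inequalities).*** *Let $v_1,\dots,v_N$ be unit vectors with Gram matrix $R\preceq\kappa I$. Let $h_i\ge0$ and $\chi_i=T(h_i)$. Then*

$$T\Big(\sum_i\frac{h_i}{p_i}v_iv_i^{\rm T}\Big)\ge\sum_i\frac{T(h_i)}{p_i}, \tag{6}$$

$$T\Big(\sum_ih_iv_iv_i^{\rm T}\Big)\le\sum_iT(h_i)-\frac1\kappa\sum_{i\ne j}(1-\chi_i)\chi_i\chi_jR_{ij}^2. \tag{7}$$

The squared correlations appear because the Hessian is built from the matrices $v_iv_i^{\rm T}$, whose inner products are $R_{ij}^2$. Carrying the two inequalities along the flow gives our main result. All proofs are in Methods.

***Theorem 1 (error of the mean-field count).*** *For every $\kappa\ge1$ there is a constant $c(\kappa)>0$ such that every Gaussian cost function with $\max_i\kappa_i\le\kappa$ satisfies*

$$c(\kappa)\,S\ \le\ \log N_{\rm LM}-\Psi\ \le\ \Big(\log2-\frac1\pi\Big)\sum_i\Big(1-\frac1{p_i}\Big)\ \le\ \frac38\,S. \tag{8}$$

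The theorem holds for every $N$, and the upper bound does not depend on $\kappa$. For a sequence of regular cost functions with fixed $\widehat K$, it gives two exact criteria. First, $N^{-1}\log N_{\rm LM}\to\alpha(\widehat K)$ if and only if $S=o(N)$. Second, $N_{\rm LM}$ stays within a constant factor of $e^{N\alpha(\widehat K)}$ if and only if $S$ is bounded.

**Extremal cost functions at a given effective degree**

We next ask how large the count can become when $S$ is of order $N$.

***Theorem 2 (sharp bound in terms of cluster size).*** *Suppose that a regular Gaussian cost function satisfies $\max_ip_i\le p\le\widehat K$. Then*

$$\alpha(\widehat K)\ \le\ \frac1N\log N_{\rm LM}\ \le\ \Big(1-\frac1p\Big)\log2+\frac1p\,\alpha\Big(\frac{\widehat K}p\Big). \tag{9}$$

*Conversely, fix an integer $p\ge1$ and a real $\widehat K\ge p$. For all large multiples $N$ of $p$, there is a regular Gaussian cost function of effective degree $\widehat K$ and degree at most $\widehat K+p$, with $p_i=p+O(1/N)$, for which $N^{-1}\log N_{\rm LM}$ equals the right-hand side up to $O(1/N)$.*

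The extremal examples are fully connected polynomials in the parities of disjoint groups of $p$ variables. The choice $p=\widehat K$ is always admissible in (9) and gives $(1-1/\widehat K)\log2$. This endpoint also follows from the Gaussian Brascamp–Lieb inequality [14]. For integer $\widehat K$, both ends of the resulting interval are attained, which allows a direct comparison with equation (1):

| $\widehat K$ | Exponent in equation (1) | Smallest exponent, regular case | Largest exponent, regular case |
|:-:|:-:|:-:|:-:|
| 2 | 0.1975 | 0.1992 | 0.3466 |
| 3 | 0.2902 | 0.2956 | 0.4621 |
| 4 | 0.3463 | 0.3552 | 0.5199 |

At the degrees simulated in [1], equation (1) lies slightly below the smallest possible value. Replacing it by $e^{N\alpha(\widehat K)}$ corrects it for fully connected polynomials. No function of $\widehat K$ alone can cover the whole regular class.

**Leading correction for weak correlations**

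When $R$ is invertible, put $\eta_i=(R^{-1})_{ii}-1$. This is the ratio of explained to residual variance when $G_i$ is regressed on the other coordinates.

***Theorem 3 (determinant correction).*** *Suppose that a regular Gaussian cost function has invertible $R$ and $\eta_i\le1$ for all $i$. With $\chi=\chi(\widehat K)$,*

$$\Big|\log N_{\rm LM}-N\alpha(\widehat K)+\tfrac12\log\det\big(I+\chi(R-I)\big)\Big|\le C\sum_i\eta_i^{3/2}, \tag{10}$$

*where $C$ depends only on $\widehat K$.*

The identity $R^{-1}=2I-R+(R-I)R^{-1}(R-I)$ gives $\eta_i\le(p_i-1)/\lambda_{\min}(R)$. Thus, at fixed $\widehat K$, the error in (10) is $o(S)$ whenever $\max_ip_i\to1$ and $\lambda_{\min}(R)$ stays away from zero. In that regime, the determinant is the leading term of the excess in Theorem 1.

**Application to spin glasses on graphs**

Consider $L(x)=\sum a_{ij}x_ix_j$, with independent standard Gaussian coefficients on the edges of a simple $z$-regular graph. Then $R_{ij}=1/z$ on edges, $\widehat K=2$, and $S=N/z$.

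***Corollary 1 (regular graphs and lattices).*** *For every such graph,*

$$\frac{c(2)}z\ \le\ \frac1N\log N_{\rm LM}-\alpha(2)\ \le\ \frac3{8(z+1)}.$$

*For the periodic lattice $(\mathbb Z/\ell\mathbb Z)^d$, where $z=2d$, and all odd $\ell\ge\ell_0(d)$,*

$$\frac1N\log N_{\rm LM}=\alpha(2)+\frac{\chi(2)^2}{4z}+O(z^{-3/2})\qquad\text{as }d\to\infty.$$

Numerically, $\chi(2)^2/4\approx0.0656$. This is the coefficient in the formal expansion of Tanaka and Edwards [2].

**DISCUSSION**

We have shown that, for regular Gaussian cost functions of fixed effective degree, one quantity decides whether the mean-field formula is accurate. A sufficient isotropy of the coefficients was assumed in [1]. For counting local minima in this class, the necessary and sufficient form of isotropy is $S=o(N)$. The lower bound in Theorem 1 also gives a general form of the clustering effect reported in [8]: any regular arrangement with $S$ of order $N$ has exponentially more local minima, in expectation, than the fully connected model of the same effective degree.

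The closest earlier results are the centred and tilted Gaussian correlation inequalities [9,10,15] and their consequences for orthants [11,12], which give the sign of $\log N_{\rm LM}-\Psi$. To our knowledge, the two-sided estimate (8), the upper bound in (9) for $p<\widehat K$, and the rigorous expansion (10) are new. Our diffusion argument is related to the martingale representation of relative entropy in [16], and Theorem 3 uses Lindeberg's replacement method. Sums of squared interactions are known to bound mean-field errors from above for Potts models and for smooth log-concave measures [17,18]. There, the relevant matrix is the one in the exponent of the density. Here, that would be $R^{-1}$, which need not exist.

Our results concern Gaussian coefficients and the expected count, which may exceed the typical count. They sharpen the quantity by which [1] measures computational cost, but they are not bounds on the running time of a search algorithm, which also depends on basin sizes. We have not optimised $c(\kappa)$, and we do not claim that the upper bound in (9) is attained for non-integer $p$.

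**METHODS**

**Standard facts**

We use two results on log-concavity, both proved in [19]. First, a convolution of log-concave functions is log-concave (Prékopa's theorem). Second, a probability measure with a log-concave density relative to $\mathcal N[0,\Sigma]$ has covariance $\preceq\Sigma$. We call the latter the variance inequality.

A standard Gaussian variable conditioned to exceed $-y$ has mean $m(y)$ and variance $1+m'(y)$, where $m'=-m(y+m)\in(-1,0)$. The map $y\mapsto y+m(y)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Since $y_\kappa+m(y_\kappa)=\kappa m(y_\kappa)$, we have $\chi(\kappa)=-m'(y_\kappa)\in(0,1)$.

Because $R$ is symmetric with nonnegative entries, $R\preceq(\max_i\kappa_i)I$. We fix unit vectors $v_1,\dots,v_N$ that span $\mathbb R^n$ and have Gram matrix $R$, and take $G_i=v_i^{\rm T}Z$. Every $\xi\in\mathbb R^n$ can be written as $\sum_i\lambda_iv_i$. Then $v_i^{\rm T}\xi=(R\lambda)_i$ and $|\xi|^2=\lambda^{\rm T}R\lambda$, so

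$$\Psi=N\log2+\max_{\xi:\ v_i^{\rm T}\xi>0\ \forall i}\Big\{\sum_i\theta(v_i^{\rm T}\xi)-\tfrac12|\xi|^2\Big\}. \tag{11}$$

**Derivation of Lemma 1**

The expression defining $\theta(t)$ is strictly convex in $y$, and its minimiser solves $t=y+m(y)$. Hence

$$\theta(t)=\log\Phi(y)+\tfrac12m(y)^2,\qquad\theta'(t)=m(y).$$

It follows that $\theta$ is increasing and concave, with $\theta(m_0)=-\log2+1/\pi$. Also, $\theta(t)\le\log\Phi(t)<0$.

The entries of $R-I$ are nonnegative. The continuous map $\lambda\mapsto m((R-I)\lambda)$, with $m$ applied coordinatewise, therefore sends $[0,m_0]^N$ into itself. By Brouwer's theorem, it has a fixed point $\lambda$. Put $y=(R-I)\lambda\ge0$. Then $(R\lambda)_i=y_i+m(y_i)$, which lies in $[m_0,\kappa_im_0]$, and $\theta'((R\lambda)_i)=\lambda_i$. The gradient of the concave objective in (3) thus vanishes, so $\lambda$ is a maximiser.

In the regular case, $\lambda_i=m(y_{\widehat K})$ is a fixed point, and substitution gives $\Psi=N\alpha(\widehat K)$. Likewise, the concave function in (4) is stationary at $t=\kappa m(y_\kappa)$, where its value is $\alpha(\kappa)-\log2$. ∎

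**Derivation of Lemma 2**

Since $g$ lies below an affine function, $V$ is finite and smooth. The heat equation gives $\partial_sV=\frac12{\rm tr}\nabla^2V+\frac12|\nabla V|^2$, and Prékopa's theorem shows that $V$ is concave in $\zeta$.

The function $\tilde g=g+\Lambda|\cdot|^2/2$ is convex. Completing the square yields

$$e^{V(s,\zeta)}=C_s\exp\Big(-\frac{\Lambda|\zeta|^2}{2(1+s\Lambda)}\Big)\ {\rm E}\exp\tilde g\Big(\frac\zeta{1+s\Lambda}+\sqrt{\frac s{1+s\Lambda}}\,Z\Big),$$

with $C_s$ independent of $\zeta$. The expectation is log-convex in $\zeta$ by Hölder's inequality. Therefore, $H=-\nabla^2V$ satisfies $0\preceq H\preceq\frac\Lambda{1+s\Lambda}I$.

The objective defining $u$ is thus strongly convex. Its minimiser is the unique solution of $\xi=\zeta+s\nabla V$, and it is smooth in $(s,\xi)$ by the implicit function theorem. At this point, $\nabla u=\nabla V$. Differentiating again gives

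$$-\nabla^2u=H(I-sH)^{-1},$$

which lies between $0$ and $\Lambda I$ and satisfies $T(-s\nabla^2u)=s\,{\rm tr}H$. Moreover,

$$\partial_su=\partial_sV-\frac{|\zeta-\xi|^2}{2s^2}=-\tfrac12{\rm tr}H,$$

which is equation (5).

Finally, a Gaussian change of variables gives

$$u(s,\xi)=\min_q\ \log{\rm E}\exp\big(g(\xi+\sqrt sZ)+q^{\rm T}Z\big).$$

Choosing $q=-\sqrt s\,\nabla g(\xi)$ and using concavity gives $u\le g(\xi)$. Jensen's inequality gives $u\ge{\rm E}\,g(\xi+\sqrt sZ)\ge g(\xi)-n\Lambda s/2$. ∎

**Derivation of Lemma 3**

Completing the square shows that, for $M\succeq0$,

$$T(M)=\min_{\Gamma=\Gamma^{\rm T}}\big\{{\rm tr}(\Gamma M\Gamma)+\|I-\Gamma\|_F^2\big\}, \tag{12}$$

with minimiser $\Gamma=(I+M)^{-1}$.

To prove (6), note that ${\rm diag}(p_i)-(R_{ij}^2)$ is the Laplacian of a weighted graph, and so is positive semidefinite. The matrices $v_iv_i^{\rm T}/\sqrt{p_i}$ therefore have a Gram matrix $\preceq I$ in the Frobenius inner product. For symmetric $\Gamma$ and $e_i=v_i^{\rm T}(I-\Gamma)v_i$, this implies

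$$\|I-\Gamma\|_F^2\ge\sum_i e_i^2/p_i.$$

In addition, $|\Gamma v_i|^2\ge(v_i^{\rm T}\Gamma v_i)^2=(1-e_i)^2$. For $M=\sum_ih_iv_iv_i^{\rm T}/p_i$, the objective in (12) is consequently at least

$$\sum_i\frac{h_i(1-e_i)^2+e_i^2}{p_i}\ \ge\ \sum_i\frac{T(h_i)}{p_i}.$$

To prove (7), let $D={\rm diag}(h_i)$, $X={\rm diag}(\chi_i)$, and $B=X^{1/2}(R-I)X^{1/2}$. The matrix $M=\sum_ih_iv_iv_i^{\rm T}$ has the same nonzero eigenvalues as $D^{1/2}RD^{1/2}$, and

$$I+D^{1/2}RD^{1/2}=(I+D)^{1/2}(I+B)(I+D)^{1/2}.$$

In particular, $I+B$ is positive definite. Since $(I+D)^{-1}=I-X$,

$$\sum_iT(h_i)-T(M)={\rm tr}\big[(I-X)\big((I+B)^{-1}-I\big)\big].$$

We have $I+B\preceq\kappa I$, and hence

$$(I+B)^{-1}-I=-B+B(I+B)^{-1}B\succeq-B+B^2/\kappa.$$

The diagonal of $B$ is zero, so the trace is at least $\kappa^{-1}\sum_i(1-\chi_i)(B^2)_{ii}$. This is (7). ∎

**Derivation of Theorem 1**

*Smoothing.* For $0<\delta\le1$, apply Lemma 2 in one dimension to $\log\Phi(t/\delta)$, with $\Lambda=\delta^{-2}$. The resulting flow is

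$$w_\delta(s,t)=\min_y\Big\{\log\Phi(y/\sigma)+\frac{(y-t)^2}{2s}\Big\},\qquad\sigma=\sqrt{s+\delta^2}.$$

The minimiser solves $t=y+(s/\sigma)m(y/\sigma)$. Even at $\delta=0$, the right-hand side has a positive derivative in $y$, and its range contains $(0,\infty)$. By the implicit function theorem, both $w_\delta(s,t)$ and

$$T(-s\,\partial_t^2w_\delta)=-\frac s{\sigma^2}\,m'(y/\sigma)\in(0,1) \tag{13}$$

extend continuously to all $\delta\in[0,1]$, $s>0$, $t>0$. Also, $w_0(1,t)=\theta(t)$.

Given weights $\beta_i>0$, let

$$g(\xi)=\sum_i\beta_i\log\Phi(v_i^{\rm T}\xi/\delta),$$

and let $V$ and $u$ be as in Lemma 2. As $\delta\to0$, $e^{g(Z)}$ converges boundedly and almost surely to the indicator of $\{G>0\}$. This event has positive probability, because all the terms of positive variance in (2) can be negative simultaneously. Hence

$$V(1,0)\to\log N_{\rm LM}-N\log2,\qquad\nabla V(1,0)=\frac{{\rm E}[Ze^{g(Z)}]}{{\rm E}[e^{g(Z)}]}\to\xi^*:={\rm E}[Z\mid G>0]. \tag{14}$$

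*Comparison.* Define $U(s,\xi)=\sum_i\beta_iw_\delta(s,v_i^{\rm T}\xi)$ and $h_i=-s\,\partial_t^2w_\delta(s,v_i^{\rm T}\xi)$. Put

$$M_u=-s\nabla^2u,\qquad M_U=-s\nabla^2U=\sum_i\beta_ih_iv_iv_i^{\rm T},\qquad\Delta=\sum_i\beta_iT(h_i)-T(M_U).$$

For fixed $\delta$, Lemma 2 shows that $W=u-U$, $M_u$, $M_U$, and $\Delta$ are all $O(s)$, uniformly in $\xi$.

Let $\Gamma(s,\xi)$ be either $(I+M_u)^{-1}$ or $(I+M_U)^{-1}$. It is smooth and has norm at most 1. Thus, for a standard Brownian motion $\mathcal B$, the equation $d\Xi_r=\Gamma(1-r,\Xi_r)\,d\mathcal B_r$ with $\Xi_0=\xi$ has a solution on $[0,1)$. By Itô's formula and equation (5), the drift of $W(1-r,\Xi_r)$ at $s=1-r$ is

$$\frac1{2s}\Big\{T(M_u)-T(M_U)-{\rm tr}\big[\Gamma(M_u-M_U)\Gamma\big]\Big\}-\frac\Delta{2s}. \tag{15}$$

Both $W$ and this drift are bounded, so the remaining local martingale is a martingale. Since $W\to0$ uniformly as $s\to0$, $W(1,\xi)$ equals minus the expected integral of (15) over $0\le r<1$. By (12), the term in braces is nonnegative for $\Gamma=(I+M_u)^{-1}$ and nonpositive for $\Gamma=(I+M_U)^{-1}$.

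*Upper bound.* Take $\beta_i=1/p_i$ and $\Gamma=(I+M_u)^{-1}$. Inequality (6) gives $\Delta\le0$. The drift is therefore nonnegative, and $u(1,\xi)\le U(1,\xi)$ for every $\xi$.

At $\xi=\nabla V(1,0)$, the minimiser in Lemma 2 is $\zeta=0$, so $V(1,0)=u(1,\xi)-|\xi|^2/2$. Put $t_i=v_i^{\rm T}\xi^*={\rm E}[G_i\mid G>0]>0$. Letting $\delta\to0$ and using (14), we obtain

$$\log N_{\rm LM}\le N\log2+\sum_i\frac{\theta(t_i)}{p_i}-\frac12|\xi^*|^2. \tag{16}$$

The vector $(G_j-R_{ij}G_i)_j$ is independent of $G_i$, and $R_{ij}\ge0$. The conditional probability that all other coordinates are positive is therefore nondecreasing in $G_i$. So the law of $G_i$ given $G>0$ is the half-normal law reweighted by a nondecreasing function, and $t_i\ge m_0$. It follows that $-\theta(t_i)\le\log2-1/\pi$.

Comparing (16) with (11) now gives the middle inequality of (8). The last one follows from $1-1/p_i\le p_i-1$ and $\log2-1/\pi<3/8$.

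*Lower bound.* Take $\beta_i=1$ and $\Gamma=(I+M_U)^{-1}$, and let $\xi$ be the maximiser supplied by Lemma 1. From (15) and (7),

$$W(1,\xi)\ge\frac1{2\kappa}\int_0^1\sum_{i\ne j}R_{ij}^2\,{\rm E}\big[(1-\chi_i)\chi_i\chi_j\big]\,dr,$$

where $\chi_i=T(h_i)$ is evaluated at $(1-r,\Xi_r)$.

The process $v_i^{\rm T}\Xi_r$ is a martingale that starts in $[m_0,\kappa m_0]$ and has variance at most $r$. For $r\le m_0^2/16=1/(8\pi)$, Chebyshev's inequality places it in

$$\mathcal I=[m_0/2,\ (\kappa+\tfrac12)m_0]$$

with probability at least $3/4$. Any two of these processes therefore both lie in $\mathcal I$ at time $r$ with probability at least $1/2$.

On the compact set $\delta\in[0,1]$, $s\in[1/2,1]$, $t\in\mathcal I$, the quantity (13) lies in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon=\varepsilon(\kappa)>0$. Thus $W(1,\xi)\ge c(\kappa)S$ with $c(\kappa)=\varepsilon^3/(32\pi\kappa)$, independently of $\delta$. By the definition of $u$,

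$$V(1,0)\ge u(1,\xi)-\tfrac12|\xi|^2\ge\sum_iw_\delta(1,v_i^{\rm T}\xi)-\tfrac12|\xi|^2+c(\kappa)S.$$

Letting $\delta\to0$ completes the proof. ∎

**Derivation of Theorem 2**

The lower bound follows from Theorem 1 and Lemma 1. For the upper bound, $R\preceq\widehat KI$ implies $\sum_it_i^2\le\widehat K|\xi^*|^2$ in (16). Since $\theta<0$ and $p_i\le p$,

$$\log N_{\rm LM}\le N\log2+\frac1p\sum_i\Big(\theta(t_i)-\frac{t_i^2}{2\widehat K/p}\Big).$$

Equation (4) with $\kappa=\widehat K/p$ gives (9).

For the construction, keep $\kappa=\widehat K/p$ and let $N'=N/p$ and $k=\lfloor\kappa\rfloor$. Let $\tilde L$ be a Gaussian cost function of $N'$ variables with terms of degrees $k$ and $k+1$, whose variances depend only on the degree. Choose these so that degree $k+1$ contributes the fraction $\kappa-k$ of the variance of each flip effect. Terms of degree $j$ alone would give the correlation $(j-1)/(N'-1)$. Hence every off-diagonal correlation of $\tilde L$ equals $(\kappa-1)/(N'-1)$.

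Thus $\tilde L$ is regular, has effective degree $\kappa$, and has $S=O(1)$. By Theorem 1, its expected number of local minima is $e^{N'\alpha(\kappa)+O(1)}$.

Now split $x$ into $N'$ groups of size $p$, and let $L(x)$ be $\tilde L$ evaluated at the products of the groups. Its degree is at most $p(k+1)\le\widehat K+p$. All variables in a group have the same flip effect, so

$$\kappa_i=p\kappa=\widehat K,\qquad p_i=p\Big(1+\frac{(\kappa-1)^2}{N'-1}\Big).$$

The local minima of $L$ are exactly the preimages of those of $\tilde L$, and each has $2^{N-N'}$ preimages. Therefore,

$$\log N_{\rm LM}=(N-N')\log2+N'\alpha(\kappa)+O(1).\qquad∎$$

**Derivation of Theorem 3**

Throughout this proof, constants depend only on $\widehat K$. Write $y=y_{\widehat K}$ and $\bar m=m(y)$, and define

$$f_1(t)=\frac{e^{-\bar mt-\bar m^2/2}}{\Phi(y)}\,\mathbf 1\{t>-\widehat K\bar m\},\qquad f_0(t)=\frac1{\sqrt{1-\chi}}\exp\Big(-\frac{\chi t^2}{2(1-\chi)}\Big).$$

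Both functions are log-concave. Let $\mu_j$ have density $f_j$ relative to $\mathcal N[0,1]$. Then $\mu_0=\mathcal N[0,1-\chi]$, while $\mu_1$ is the law of a standard Gaussian variable conditioned to exceed $-y$ and shifted by $-\bar m$. Both have mean 0 and variance $1-\chi$.

Regularity gives $R(\bar m\mathbf 1)=\widehat K\bar m\mathbf 1$. Shifting $G$ by this vector yields the first identity below, and a Gaussian integral yields the second:

$$N_{\rm LM}=e^{N\alpha(\widehat K)}\,{\rm E}\prod_if_1(G_i),\qquad{\rm E}\prod_if_0(G_i)=\det\big(I+\chi(R-I)\big)^{-1/2}. \tag{17}$$

We replace the factors one at a time, recentring after each replacement. For $0\le k\le N$, let

$$F_k(\lambda)=\log{\rm E}\Big[e^{\lambda^{\rm T}G}\prod_{i\le k}f_1(G_i)\prod_{i>k}f_0(G_i)\Big].$$

Each $F_k$ is smooth and convex. It tends to infinity with $|\lambda|$, because the underlying density is positive near the origin. It therefore has a minimiser, at which the corresponding tilted law of $G$ has mean zero.

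*Effect of the other coordinates.* Fix $k$, a vector $\lambda$, and a factor $f_0$ or $f_1$ for each $i\ne k$. Let $e^{g(t)}$ be the conditional expectation, given $G_k=t$, of $e^{\lambda^{\rm T}G}$ times these factors, normalised so that $g(0)=0$.

Write $Q=R^{-1}$, $\eta=\eta_k$, and $Y=-\sum_{i\ne k}Q_{ki}G_i$. Differentiating the Gaussian density gives

$$g'(t)=\lambda_k-\eta t+{\rm E}_tY,\qquad g''(t)=-\eta+{\rm Var}_tY,\qquad g'''(t)={\rm E}_t(Y-{\rm E}_tY)^3, \tag{18}$$

where ${\rm E}_t$ refers to the reweighted conditional law of the other coordinates.

Let $Q'$ be $Q$ without row and column $k$, and let $q=(Q_{ik})_{i\ne k}$. The conditional law has a log-concave density relative to $\mathcal N[0,Q'^{-1}]$. The variance inequality and the Schur complement formula give

$${\rm Var}_tY\le q^{\rm T}Q'^{-1}q=Q_{kk}-1=\eta.$$

This holds for every $t$, and changing $t$ tilts the law exponentially in $Y$. Hence ${\rm E}_t\,e^{r(Y-{\rm E}_tY)}\le e^{\eta r^2/2}$ for all real $r$. Integrating the resulting tail bound gives ${\rm E}_t|Y-{\rm E}_tY|^3\le8\eta^{3/2}$. Therefore,

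$$-\eta\le g''\le0,\qquad|g'''|\le8\eta^{3/2}. \tag{19}$$

Suppose in addition that $\int te^{g}\,d\mu_j=0$ for $j=0$ or for $j=1$. Write $g(t)=\gamma t+\rho(t)$ with $\gamma=g'(0)$, so that $-\eta t^2/2\le\rho\le0$. Since $\mu_j$ has mean zero,

$$\Big|\int t(e^{\gamma t}-1)e^\rho\,d\mu_j\Big|=\Big|\int t(e^\rho-1)\,d\mu_j\Big|\le\frac\eta2\int|t|^3\,d\mu_j.$$

The integrand on the left has constant sign. Where $\gamma t>0$, its absolute value is at least $|\gamma|t^2e^{-t^2/2}$, because $\eta\le1$. Both half-lines have positive $\mu_j$-measure, so

$$|g'(0)|\le C\eta. \tag{20}$$

*Replacement.* Let $\lambda$ minimise either $F_{k-1}$ or $F_k$, and define $g$ using their common factors. The $k$th marginal of the corresponding tilted law is centred, so (20) applies. Hence $|g(t)|\le C\eta(|t|+t^2)$ and $g(t)\le C|t|$.

Using $|e^g-1-g|\le\frac12g^2e^{\max(g,0)}$, and then expanding $g$ by (19), we find for both $j=0$ and $j=1$ that

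$$\int e^g\,d\mu_j=1+\tfrac12(1-\chi)\,g''(0)+O(\eta^{3/2}).$$

Both integrals are at least $e^{-1/2}$ by Jensen's inequality. The logarithm of their ratio is $F_k(\lambda)-F_{k-1}(\lambda)$, which is therefore $O(\eta_k^{3/2})$. As this holds at both minimisers,

$$|\min F_k-\min F_{k-1}|\le C\eta_k^{3/2}.$$

The function $F_0$ is even, so $\min F_0=F_0(0)$. Summing over $k$ gives

$$|\min F_N-F_0(0)|\le C\sum_k\eta_k^{3/2}. \tag{21}$$

*Removing the tilt.* Let $\lambda$ minimise $F_N$, and let ${\rm E}^*$ denote expectation under its tilted law. For each $k$, define $g$ with all other factors equal to $f_1$. All coordinates are centred, so ${\rm E}^*Y=0$, and (18) gives $\lambda_k={\rm E}^*g'(G_k)$.

The variance inequality gives ${\rm E}^*|G_k|\le1$. Together with (19) and (20), this yields $|\lambda_k|\le C\eta_k$. The variance inequality also gives $\nabla^2F_N\preceq R\preceq\widehat KI$ everywhere, so

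$$0\le F_N(0)-\min F_N\le\tfrac12\widehat K|\lambda|^2\le C\sum_k\eta_k^2.$$

Combining this with (17) and (21) proves (10). ∎

**Derivation of Corollary 1**

The first statement is Theorem 1 with $p_i=1+1/z$.

For the lattice, $A=R-I$ is the transition matrix of the simple random walk. When $\ell$ is odd, the eigenvalues of $R$ are

$$1-\frac1d\sum_{j=1}^d\cos\omega_j,$$

where each $\omega_j$ runs over the odd multiples of $\pi/\ell$ modulo $2\pi$. They are all positive. By translation invariance, $1+\eta_i=N^{-1}{\rm tr}R^{-1}$. This is a midpoint Riemann sum for

$$\mathcal G_d=\int_{[-\pi,\pi]^d}\Big(1-\frac1d\sum_j\cos\omega_j\Big)^{-1}\frac{d\omega}{(2\pi)^d}.$$

For fixed $d\ge3$, the integrand is bounded by a multiple of the integrable function $|\omega|^{-2}$. On the torus, each point of a cell is at most twice as far from the origin as the midpoint of that cell. Dominated convergence therefore gives $1+\eta_i\to\mathcal G_d$ as $\ell\to\infty$.

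The integral $\mathcal G_d$ is the expected number of visits to the origin by the simple random walk on $\mathbb Z^d$, and $\mathcal G_d=1+O(1/d)$ [20]. For large $d$ and $\ell\ge\ell_0(d)$, Theorem 3 thus applies with error $O(Nz^{-3/2})$.

For $\ell\ge5$, counting closed walks gives ${\rm tr}A=0$, ${\rm tr}A^2=N/z$, and ${\rm tr}A^4\le3N/z^2$. Hence ${\rm tr}|A|^3=O(Nz^{-3/2})$ by the Cauchy–Schwarz inequality. Since $\|\chi A\|\le\chi<1$, expanding the logarithm gives

$$-\tfrac12\log\det(I+\chi A)=\frac{N\chi^2}{4z}+O(Nz^{-3/2}).\qquad∎$$

**References**

1. Isomura, T. Quadratic speedup of global search using a biased crossover of two good solutions. arXiv:2111.07680 (2021).
2. Tanaka, F. & Edwards, S. F. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. *J. Phys. F* **10**, 2769 (1980).
3. de Oliveira, V. M. & Fontanari, J. F. Landscape statistics of the p-spin Ising model. *J. Phys. A* **30**, 8445 (1997).
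4. Addario-Berry, L., Devroye, L., Lugosi, G. & Oliveira, R. I. Local optima of the Sherrington–Kirkpatrick Hamiltonian. *J. Math. Phys.* **60**, 043301 (2019).
5. McKenna, B. & Wu, Q. A simple approach to the complexity of mean field Ising spin glasses. arXiv:2611.08374 (2026).
6. Waclaw, B. & Burda, Z. Counting metastable states of Ising spin glasses on arbitrary graphs. *Phys. Rev. E* **77**, 041114 (2008).
7. Hwang, S., Schmiegelt, B., Ferretti, L. & Krug, J. Universality classes of interaction structures for NK fitness landscapes. *J. Stat. Phys.* **172**, 226-278 (2018).
8. Ghafari, M. et al. Epistatic strength, modularity, and locus heterogeneity shape the number of local optima in fitness landscapes. arXiv:2605.03046 (2026).
9. Nakamura, S. & Tsuji, H. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337 (2025).
10. Milman, E., Nakamura, S. & Tsuji, H. The Gaussian conjugate Rogers–Shephard inequality. arXiv:2602.07981 (2026).
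11. Mulgund, A. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087 (2026).
12. Bakshi, A. On the approximability of Boolean Max-k-CSP. arXiv:2608.05331 (2026).
13. Wetterich, C. Exact evolution equation for the effective potential. *Phys. Lett. B* **301**, 90-94 (1993).
14. Chen, W.-K., Dafnis, N. & Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643-689 (2015).
15. Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273 (2026).
16. Eldan, R. & Mikulincer, D. Stability of the Shannon–Stam inequality via the Föllmer process. *Probab. Theory Relat. Fields* **177**, 891-922 (2020).
17. Basak, A. & Mukherjee, S. Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields* **168**, 557-600 (2017).
18. Lacker, D., Mukherjee, S. & Yeung, L. C. Mean field approximations via log-concavity. *Int. Math. Res. Not.* **2024**, 6008-6042 (2024).
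19. Brascamp, H. J. & Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366-389 (1976).
20. Montroll, E. W. Random walks in multidimensional spaces, especially on periodic lattices. *J. Soc. Ind. Appl. Math.* **4**, 241-260 (1956).

**Table 1. Glossary of symbols**

| Symbol | Meaning |
|:-:|:--|
| $N_{\rm LM}$ | Expected number of local minima |
| $R$ | Correlation matrix of the single-flip effects |
| $\kappa_i$, $\widehat K$ | Local degree $\sum_jR_{ij}$ and its average, the effective degree |
| $p_i$ | Cluster size $\sum_jR_{ij}^2$ |
| $S$ | Sum of the squared off-diagonal correlations |
| $\Psi$ | Mean-field value of $\log N_{\rm LM}$ |
| $\alpha(\kappa)$ | Exponent of the fully connected model |
| $\chi(\kappa)$ | Coefficient in the determinant correction |
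| $\eta_i$ | $(R^{-1})_{ii}-1$ |
| $T(M)$ | ${\rm tr}[M(I+M)^{-1}]$ |
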